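# Randomized Controllers in Prospect-Theoretic Pursuit-Evasion Differential Games: A Probability Sensitivity Threshold at One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Yang and Wang constructed linear equilibria for a pursuit-evasion (PE) differential game in which a Gaussian performance index is evaluated by Cumulative Prospect Theory (CPT). This paper asks whether these equilibria survive when a player may draw its controller at random. The reference point remains the mean of the index, and probabilities are distorted by Prelec's function with exponent $\gamma$. Firstly, if $\gamma<1$ and the gain exponent exceeds the loss exponent, randomization yields an unbounded perceived payoff. Secondly, if $1/2<\gamma<1$, a player that is averse to risk at the margin always gains by using a bolder controller with small probability. Finally, survival is characterized exactly for the branch of equilibria through the rational one, when the pursuer is stronger, the gain and loss exponents are below one, and the initial distance is large. In this regime, a loss-averse player with equal gain and loss exponents has no profitable randomization if and only if $\gamma\le1/2$ or $\gamma=1$.

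## I. Introduction

In a linear-quadratic PE game with an uncertain state weight, the controllers determine both the mean and the spread of the performance index. Wang, Yang and Wang [1] let the players evaluate this index by CPT [2] with Prelec's weighting function [3]. They obtained sufficient conditions for capture and for a CPT-Nash equilibrium in linear feedback.

All controllers in [1] are deterministic. The index is then always Gaussian, and probability sensitivity enters only through two constants for each player. A player that tosses a coin before the chase faces a mixture of Gaussian laws, and the tail behavior of the weighting function starts to matter.

It is known that CPT agents can benefit from randomization. The closest work is that of Phade and Anantharam [4]. They show that CPT satisfies betweenness only when it reduces to expected utility, and they study equilibria of finite games with deliberate randomization. Benefits have also been found in optimal stopping [5], [6] and in Markov decision processes [7]. Ebert and Strack [8] show that probability weighting can overcome loss aversion for small skewed gambles. Rare large prizes can produce infinite prospect values [9], [10] and ill-posed portfolio problems [11].

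These results do not decide the PE game. No controller produces a one-sided gamble here, because every controller that lengthens the gain tail also lengthens the loss tail. Moreover, proving that randomization does *not* help requires a bound over all mixtures, for a functional that is neither convex nor concave.

The question of this paper is: *for which irrationality parameters does a linear CPT-Nash equilibrium withstand a coin toss?* The contributions are as follows.

1. For $1/2<\gamma<1$, every linear equilibrium is destroyed by a player that is averse to risk at the margin, however large its loss multiplier (Theorem 1(b)). A mixture of two linear feedback laws suffices.

2. For a stronger pursuer, gain and loss exponents below one, and distant initial states, a necessary and sufficient condition is obtained for the branch through the rational solution to withstand all randomized deviations (Theorem 1(c)). The threshold $\gamma=1/2$ is sharp in this regime. To our knowledge, it has not been identified before as a threshold for randomization.

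3. For $1/2<\gamma<1$, when a rational best response to the opponent's linear feedback exists, no mixture that stays uniformly safer than that response is optimal (Corollary 1).

Section II gives the model and Section III the main result. Section IV proves it, using propositions established in the appendices. Section V gives examples and Section VI concludes.

*Notations:* The variable $\eta$ is standard normal with density $\phi$. We write $H(z)=\Pr(\eta>z)$ and $\Lambda=-\ln H$, and use the standard bounds $z<\Lambda'(z)<z+1/z$ for $z>0$. The symbol $dz^a$ means $az^{a-1}dz$. The letters $c,C$ denote positive constants that may change from line to line.

## II. Model of Randomized Play

### A. CPT-Based PE Differential Game

We recall the model of [1], in any dimension $n$. The relative state satisfies
$$\dot x=B_1u-B_2v,\qquad x(0)=x_0\ne0,$$
where $B_1,B_2$ are invertible. The performance index is $J=J_r+\eta\sigma$, where
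$$J_r=\int_0^\infty(x^TQ_rx+u^TRu-v^T\Pi v)\,dt,\qquad \sigma=\int_0^\infty x^T\Sigma_qx\,dt,$$
and $Q_r,R,\Pi,\Sigma_q>0$. We call $\sigma$ the *exposure*. Controllers do not depend on $\eta$. Against a linear feedback of the opponent, a controller is *admissible* if the control and the state are square integrable. This implies capture, that is, $x(t)\to0$.

The pursuer is player $i=1$ and the evader is player $i=2$. The index $i$ is omitted when one player is considered. The payoff $X=(-1)^iJ$ has the law of $m+\sigma\eta$, where $m=(-1)^iJ_r$.

Each player has a gain exponent $\alpha\in(0,1]$, a loss exponent $\beta\in(0,1]$ and a loss multiplier $\epsilon\ge1$. Gains and losses are both weighted by
$$w(p)=\exp\{-(-\ln p)^\gamma\},\qquad\gamma\in(0,1].$$
Define
$$\mathbb C_a(Y)=\int_0^\infty w(\Pr(Y>z))\,dz^a,\qquad\chi_a=\mathbb C_a(\eta)<\infty .$$
The player maximizes the perceived payoff
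$$V=\mathbb EX+\mathbb C_\alpha(X-\mathbb EX)-\epsilon\,\mathbb C_\beta(\mathbb EX-X).\tag{1}$$
In the notation of [1], $V=(-1)^iJ_i$. For deterministic controllers,
$$V=m-\varphi(\sigma),\qquad\varphi(s)=\epsilon\chi_\beta s^\beta-\chi_\alpha s^\alpha .$$
A player is *neutral* if $\alpha=\beta$ and $\epsilon=1$, so that $\varphi\equiv0$. It is *rational* if $\alpha=\beta=\epsilon=\gamma=1$.

Put $S_1=B_1R^{-1}B_1^T$, $S_2=B_2\Pi^{-1}B_2^T$ and $\Delta=S_1-S_2$. The coupled Riccati equations of [1] can be written as
$$\begin{aligned}Q_r+\psi_1\Sigma_q&=P_1\Delta P_1+(P_1-P_2)S_2(P_1-P_2),\\Q_r-\psi_2\Sigma_q&=P_2\Delta P_2-(P_1-P_2)S_1(P_1-P_2).\end{aligned}\tag{2}$$

**Definition 1 (Linear solution).** A *linear solution* at $x_0$ is a pair
$$u^*=-R^{-1}B_1^TP_1x,\qquad v^*=-\Pi^{-1}B_2^TP_2x$$
with the following properties. The symmetric matrices $P_1,P_2$ solve (2). The matrix $F=-S_1P_1+S_2P_2$ is Hurwitz. Finally, $\psi_i=\varphi_i'(\sigma_*)$, where $\sigma_*$ is the exposure of the resulting trajectory $x_*$. □

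The equilibria of [1, Theorem 1] are linear solutions. We write $m_*$ and $V_*$ for a player's mean and perceived payoffs at a linear solution. The player is *averse to risk at the margin* if $\psi>0$.

### B. Lotteries over Controllers

Fix a linear solution, and let the opponent keep its feedback.

**Definition 2 (Lottery and robustness).** A *lottery* is a random admissible controller, drawn at time zero independently of $\eta$, such that $\mathbb E|m|$, $\mathbb E\sigma$ and $\mathbb C_\beta(\mathbb EX-X)$ are finite. It is evaluated by (1). The linear solution is *robust* for the player if $V\le V_*$ for every lottery. □

A linear solution is a Nash equilibrium of the game with lotteries exactly when it is robust for both players. The size of a deviation is measured by $\mathcal E=\int_0^\infty|\tilde u|^2dt$, where
$$\tilde u=R^{1/2}(u+R^{-1}B_1^TP_1x)\quad\text{or}\quad\tilde u=\Pi^{1/2}(v+\Pi^{-1}B_2^TP_2x)$$
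for the pursuer and the evader, respectively.

**Remark 1 (Timing and reference point).** The player commits to the outcome of the draw, as with the black-box strategies of [4]. The reference point is $\mathbb E[J]$, as in [1] and in disappointment theory [12]. The expectation now covers both the draw and $\eta$. □

## III. Robustness of the CPT-Nash Equilibrium

### A. Main Result

**Problem 1.** Determine when a linear solution is robust.

The following assumption is used only in part (c) of the theorem.

**Assumption 1.** The pursuer is stronger, that is, $\Delta>0$ (Scenario 1 of [1]). Each player either satisfies $\alpha,\beta<1$ or is rational. □

For $\Delta>0$, the rational solution $P_1=P_2>0$ of (2) at $\psi_1=\psi_2=0$ extends to a continuous branch for small $(\psi_1,\psi_2)$. Proposition 2 constructs linear solutions on this branch, which we call *principal*.

**Theorem 1 (Robustness to randomization).** Consider either player.

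**(a)** Suppose that $\gamma<1$ and $\alpha>\beta$. At every linear solution, $V$ is unbounded above over lotteries between two linear feedback laws.

**(b)** Suppose that $1/2<\gamma<1$. At every linear solution with $\psi>0$, there is a linear feedback with the following property. Using it with probability $p$, and the original feedback otherwise, gives $V>V_*$ for all sufficiently small $p>0$.

**(c)** Under Assumption 1, there is $r_0$ such that a principal solution exists whenever $|x_0|\ge r_0$. For such $x_0$, it is robust for the player if and only if at least one of the following holds:

- (R1) $\gamma=1$;
- (R2) the player is neutral;
- (R3) $\gamma\le1/2$ and $\alpha\le\beta$.

In these cases every lottery satisfies
$$V\le V_*-\tfrac12\,\mathbb E\mathcal E.\tag{3}$$

*Proof:* See Section IV. ∎

### B. Analysis of Conditions

In the regime of part (c), the classification is as follows.

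| Player | $0<\gamma\le1/2$ | $1/2<\gamma<1$ | $\gamma=1$ |
|---|---|---|---|
| $\alpha\le\beta$, not neutral | robust | not robust | robust |
| neutral | robust | robust | robust |
| $\alpha>\beta$ | unbounded gain | unbounded gain | robust |

**The threshold.** The perceived Gaussian tail $W=w\circ H$ behaves like $\exp\{-(z^2/2)^\gamma\}$ on the logarithmic scale. A fixed shift of $z$ changes $\ln W(z)$ by an amount of order $z^{2\gamma-1}$.

A player with $\psi>0$ has given up some mean payoff to reduce its exposure. Hence there is a bolder controller with a better mean. Used rarely, that controller lengthens both far tails, with a small shift in favor of gains. For $\gamma>1/2$, the shift eventually outweighs any loss multiplier. For $\gamma\le1/2$, its effect is uniformly small when $\psi$ is small. For $\gamma=1$, rare events receive too little weight for this mechanism to operate.

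**The equilibria of [1].** Theorem 1 of [1] assumes $\sigma_*>h_c$ for an explicit constant $h_c\approx0.69$. In this range, [1, Proposition 1] states that $\psi$ is strictly increasing in $\beta$ and $\epsilon$. Thus $\psi>0$ for a non-neutral player with $\alpha\le\beta$. By parts (a) and (b), in each of the three scenarios of [1], none of the equilibria obtained there is robust for a non-neutral player with $1/2<\gamma<1$.

**Optimal lotteries.** The argument for (b) also constrains randomized best responses.

**Corollary 1.** Let $1/2<\gamma<1$. Let the opponent use a linear feedback against which the problem of maximizing $m$ has a stabilizing Riccati solution. Denote the exposure of this rational best response by $\sigma_r$. Then no lottery with $\operatorname{ess\,sup}\sigma<\sigma_r$ is a best response.

**Remark 2 (Scope).** Theorem 1 concerns exact best responses, and the gain in (b) may be very small. We do not prove that an equilibrium in lotteries exists when robustness fails. Part (c) does not cover small initial distances, or a non-rational player with $\max\{\alpha,\beta\}=1$. □

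## IV. Ancillary Results and Proof of Main Result

We use four elementary facts.

- **(F1)** The function $w$ is concave on $[0,1/e]$. For $a,b>0$ with $a+b\le1/e$, the increment $w(a+b)-w(a)$ is therefore nonincreasing in $a$ and at most $\min\{w(b),\,bw(a)/a\}$.
- **(F2)** One has $w(ab)\ge w(a)w(b)$, because $t^\gamma$ is subadditive.
- **(F3)** The function $w$ is $\gamma$-Hölder on $[c,1]$ for $c>0$, and Lipschitz on compact subsets of $(0,1)$.
- **(F4)** The functional $\mathbb C_a$ is monotone, and $\mathbb C_a(Y+h)\le\mathbb C_a(Y)+h^a$ for $h\ge0$. The inequality follows by splitting the integral at $z=h$.

### A. Attainable Means and Exposures

**Proposition 1.** At a linear solution there is $k>0$, depending only on $F$ and the system matrices, such that every admissible deviation satisfies
$$m=m_*+\psi(\sigma-\sigma_*)-\mathcal E,\qquad\mathcal E\ge k(\sqrt\sigma-\sqrt{\sigma_*})^2.\tag{4}$$
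There are linear feedback deviations with any sufficiently large exposure and with $|m|\le C\sigma$. If $\psi>0$, there is also one with $m>m_*$ and $\sigma>\sigma_*$.

**Proposition 2.** Under Assumption 1, a principal solution exists for all large $|x_0|$. It satisfies $\sigma_*\ge c|x_0|^2$, and (4) holds with $k$ independent of $x_0$.

*Proof:* Both propositions are proved in Appendix A. ∎

### B. Profitable Lotteries

**Proposition 3.** Let $1/2<\gamma<1$. Suppose that a lottery satisfies $m\le m_0$ and $\sigma\le\sigma_0$ almost surely, and that some admissible controller has $m'>m_0$ and $\sigma'>\sigma_0$. Then switching to that controller with probability $p$ strictly increases $V$ for all sufficiently small $p>0$.

*Proof:* See Appendix B. ∎

### C. Comparison of Gains and Losses

The next proposition bounds the additional perceived gain of an arbitrary mixture by its additional perceived loss.

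**Proposition 4.** There are $\nu_0,C>0$, depending only on $\alpha,\beta,\gamma$, with the following property. Let $|\psi|\le1/4$, and let $\xi=1+\delta>0$ be independent of $\eta$, with
$$\mathbb E\delta=0,\qquad\mathbb E\min\{\delta^2,|\delta|\}\le\nu\le\nu_0.$$
Put
$$Y=\psi\delta+\xi\eta+\nu,\qquad A^+=\mathbb C_\alpha(Y)-\chi_\alpha,\qquad A^-=\mathbb C_\beta(-Y)-\chi_\beta .$$

(i) One has $A^-\ge-C\nu$.

(ii) If $\gamma=1$, then $A^+\le C\nu$.

(iii) Let $\alpha\le\beta$ and $\psi\ge0$. If $\gamma\le1/2$ or $\psi=0$, then
$$A^+\le(1+C\psi)A^-+C\nu .$$

*Proof:* See Appendix C. ∎

### D. Proof of Theorem 1 and Corollary 1

**Part (a).** By Proposition 1, for large $N$ there is a linear feedback with exposure $N$ and mean payoff at most $CN$ in absolute value. Use it with probability $1/N$, and the original feedback otherwise. Then
$$|\mathbb EX|\le C,\qquad\Pr(X-\mathbb EX>N)\ge c/N,\qquad|X-\mathbb EX|\le CN(1+|\eta|).$$
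Hence $V\ge N^\alpha w(c/N)-CN^\beta-C$. Since $\gamma<1$, one has $w(c/N)=N^{-o(1)}$, and so $V\to\infty$. This is the St. Petersburg mechanism of [9], [10].

**Part (b).** Apply Proposition 3 to the original controller and the last deviation in Proposition 1.

**Corollary 1.** The proof of (4) applies to the rational best response with $\psi=0$. If $m_r$ is its mean payoff, then $\sigma\le\sigma_0<\sigma_r$ implies
$$m\le m_r-k(\sqrt{\sigma_r}-\sqrt{\sigma_0})^2<m_r .$$
Proposition 3 therefore applies.

**Part (c), necessity.** Suppose that (R1)–(R3) all fail. If $\alpha>\beta$, part (a) applies. Otherwise $1/2<\gamma<1$, and either $\alpha<\beta$, or $\alpha=\beta$ and $\epsilon>1$. Then $\psi=\varphi'(\sigma_*)>0$ for large $|x_0|$, and part (b) applies.

**Part (c), sufficiency.** For a rational player, (4) gives $V=V_*-\mathbb E\mathcal E$. Otherwise put $\rho=\max\{\alpha,\beta\}<1$. By Proposition 2, we may take $|x_0|$ so large that $\sigma_*\ge2$ and
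$$|\psi|\le C\sigma_*^{\rho-1}\le\min\{1/4,k/2\},$$
with $\psi\ge0$ in cases (R2) and (R3).

For a lottery, put $\bar\sigma=\mathbb E\sigma$ and $b=\mathbb E\mathcal E/\sigma_*$. Both are finite by (4) and Definition 2. We prove that
$$V-V_*\le-\sigma_*b+C\sigma_*^\rho b,\tag{5}$$
with $C$ independent of $x_0$ and of the lottery. For large $\sigma_*$, this gives (3).

By (4),
$$V-V_*=-\sigma_*b+\psi(\bar\sigma-\sigma_*)+\varphi(\sigma_*)+\mathbb C_\alpha(X-\mathbb EX)-\epsilon\,\mathbb C_\beta(\mathbb EX-X).\tag{6}$$
The triangle inequality in $L^2$ of the lottery also gives
$$|\sqrt{\bar\sigma}-\sqrt{\sigma_*}|\le\|\sqrt\sigma-\sqrt{\sigma_*}\|_2\le\sqrt{\sigma_*b/k}.\tag{7}$$
Fix a small constant $b_0>0$, determined by $k$ and $\nu_0$.

*Case 1: $b\le b_0$.* By (7), $\bar\sigma/\sigma_*\in[1/2,2]$. Put $\xi=\sigma/\bar\sigma=1+\delta$, so that $\mathbb E\delta=0$. Inequality (7) yields $\mathbb E(\sqrt\xi-1)^2\le8b/k$. Define
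$$\nu=\mathbb E\mathcal E/\bar\sigma+6\,\mathbb E(\sqrt\xi-1)^2\le Cb .$$
Since $\min\{\delta^2,|\delta|\}\le6(\sqrt\xi-1)^2$, Proposition 4 applies when $b_0$ is small.

By (4) and $\mathcal E\ge0$,
$$\frac{X-\mathbb EX}{\bar\sigma}=\psi\delta+\xi\eta-\frac{\mathcal E-\mathbb E\mathcal E}{\bar\sigma}\le Y .$$
In particular $A^-<\infty$. Monotonicity and (6) give
$$V-V_*\le-\sigma_*b+\big[\varphi(\sigma_*)+\psi(\bar\sigma-\sigma_*)-\varphi(\bar\sigma)\big]+\bar\sigma^\alpha A^+-\epsilon\bar\sigma^\beta A^- .$$
The bracket is at most $C\sigma_*^\rho b$, by Taylor's formula and (7).

In case (R1), Proposition 4(i) and (ii) bound the last two terms by $C\sigma_*^\rho b$. In cases (R2) and (R3), Proposition 4(iii) bounds them by
$$-\big[\epsilon\bar\sigma^\beta-(1+C\psi)\bar\sigma^\alpha\big]A^-+C\bar\sigma^\alpha\nu .$$
The new bracket is zero for a neutral player. For any other player in (R3), it lies in $[0,\epsilon\bar\sigma^\beta]$ once $\sigma_*$ is large, because $\psi\to0$ and either $\alpha<\beta$ or $\epsilon>1$. Proposition 4(i) now gives (5).

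*Case 2: $b>b_0$.* By (7), $\bar\sigma\le Cb\sigma_*$. Thus the second and third terms of (6) are at most $C\sigma_*^\rho b$.

In case (R1), $w$ is the identity. Jensen's inequality and (4) give
$$\mathbb C_\alpha(X-\mathbb EX)\le(\mathbb E|X-\mathbb EX|)^\alpha\le(Cb\sigma_*)^\alpha\le C\sigma_*^\rho b,$$
which proves (5).

In cases (R2) and (R3), use $\sigma\le2(\sqrt\sigma-\sqrt{\sigma_*})^2+2\sigma_*$ and $0\le\psi\le k/2$. Together with (4), these give $\psi\sigma-\mathcal E\le k\sigma_*$. Therefore
$$m-\mathbb Em\le h:=(k+b)\sigma_*\quad\text{almost surely}.$$
Consequently $X-\mathbb EX\le\sigma\eta+h$ and $\mathbb EX-X\ge-\sigma\eta-h$. By (F4) and the symmetry of $\eta$,
$$\mathbb C_\alpha(X-\mathbb EX)\le\mathbb C_\alpha(\mathbb EX-X)+(2h)^\alpha\le\mathbb C_\beta(\mathbb EX-X)+1+(2h)^\alpha .$$
The last step uses $\alpha z^{\alpha-1}\le\beta z^{\beta-1}$ for $z\ge1$. Since $\epsilon\ge1$ and $1+(2h)^\alpha\le C\sigma_*^\rho b$, inequality (5) follows. ∎

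## V. Illustrative Examples

### A. An Explicit Profitable Lottery

Let $B_1=B_2=Q_r=R=I$, $\Pi=2I$ and $\Sigma_q=qI$ with $q>0$. Let the evader be rational. Give the pursuer the parameters
$$\alpha=\beta=1,\qquad1/2<\gamma<1,\qquad\epsilon=1+4/(q\chi_1).$$
Then $\psi_1q=4$ and $\psi_2=0$, and (2) is solved by $P_1=3I$ and $P_2=2I$. Both functions $\varphi_i$ are linear. Hence (4) shows that $u^*=-3x$, $v^*=-x$ is an equilibrium among deterministic controllers.

Against $v^*$, the feedback $u=-\theta x$ with $\theta>1$ gives
$$J_r=\frac{\theta+1}{2}|x_0|^2,\qquad\sigma=\frac{q|x_0|^2}{2(\theta-1)} .$$
The pursuer's perceived cost is $3|x_0|^2$ at $\theta=3$ and $3.5|x_0|^2$ at $\theta=2$. So $\theta=2$ is strictly worse as a deterministic choice.

However, it has a better mean and twice the exposure. By Proposition 3, using it with a small probability lowers the perceived cost below $3|x_0|^2$. By homogeneity, the improvement is a fixed fraction of $|x_0|^2$.

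### B. Experimental Parameter Values

Take the Scenario 1 system of [1], with $B_1=B_2=Q_r=\Pi=I$ and $R=\Sigma_q=0.9I$. Give both players the estimates $\alpha=\beta=0.88$ and $\epsilon=2.25$ from [2]. Assumption 1 holds, and $\psi>0$ at every exposure.

For distant initial states, the principal solution is an equilibrium among all lotteries if $\gamma=0.5$ or $\gamma=1$. For $\gamma=0.65$, a value commonly used with Prelec's function, no linear solution is robust at any initial state.

## VI. Conclusion

Randomization gives probability sensitivity a qualitative role in the CPT-based PE game. For $1/2<\gamma<1$, a player that is averse to risk at the margin has a profitable coin toss at every linear solution. Under Assumption 1 and for distant initial states, Theorem 1 classifies the robustness of principal solutions completely and shows that both endpoints of this interval are sharp. The existence of equilibria in which the players do randomize remains open.

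## Appendix A. Proof of Propositions 1 and 2

*Proposition 1.* Inequality (4) comes from the completion of squares and the gain estimate used in [1, Appendix D]. Under a unilateral deviation,
$$\dot x=Fx+\tilde B\tilde u,$$
where $\tilde B=B_1R^{-1/2}$ for the pursuer and $\tilde B=-B_2\Pi^{-1/2}$ for the evader. Integrating $\frac d{dt}x^TP_ix$ and using (2) gives
$$m-\psi\sigma=(-1)^ix_0^TP_ix_0-\mathcal E .$$
This is the identity in (4).

Let $k^{-1/2}$ be the $L^2$ gain from $\tilde u$ to $\Sigma_q^{1/2}(x-x_*)$. It is finite because $F$ is Hurwitz. The reverse triangle inequality gives the inequality in (4).

Since $\tilde B$ is invertible, the player can realize any closed-loop matrix by a linear feedback. The matrix $-\theta I$ with $0<\theta\le1$ uses bounded feedback gains. It gives $\sigma=x_0^T\Sigma_qx_0/(2\theta)$ and $|m|\le C\sigma$.

The matrix $F+\theta I$ gives $x=e^{\theta t}x_*$. For small $\theta>0$, one has $\sigma-\sigma_*\ge c\theta$ and $\mathcal E\le C\theta^2$. If $\psi>0$, then (4) yields $m>m_*$. ∎

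*Proposition 2.* Let $P>0$ solve $P\Delta P=Q_r$. At $P_1=P_2=P$, the derivative of the right side of (2) acts on each symmetric increment $U_i$ by
$$U_i\mapsto P\Delta U_i+U_i\Delta P .$$
This map is invertible because $-\Delta P$ is Hurwitz. The implicit function theorem gives a continuous branch of solutions, with $F$ Hurwitz, on a compact neighborhood $\mathcal N$ of $(\psi_1,\psi_2)=0$.

By compactness, $k$ is bounded below on $\mathcal N$, and the solution of $F^TM+MF=-\Sigma_q$ satisfies $c_1I\le M\le c_2I$ with $c_1>0$. Assumption 1 implies $\varphi_i'(s)\to0$ as $s\to\infty$. For large $|x_0|$, the map
$$s\mapsto x_0^TM\big(\varphi_1'(s),\varphi_2'(s)\big)x_0$$
is therefore a continuous self-map of $[c_1|x_0|^2,c_2|x_0|^2]$. Any fixed point gives the required solution. ∎

## Appendix B. Proof of Proposition 3

Normalize the payoff as $X=m_0+\sigma_0Y$. Under the original lottery, $Y=D+\xi\eta$ with $D\le0$ and $0<\xi\le1$. Under the new controller, $Y=d+s\eta$ with $d>0$ and $s>1$. Let $Y_p$ denote the mixture, and put $r=\mathbb EY\le0$.

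Since $\mathbb EY_p-r=O(p)$, fact (F4) allows us to keep the reference point at $r$, with an error $O(p^{\min\{\alpha,\beta\}})$. Constants in this appendix do not depend on $p$.

**Step 1: the crossing point.** Put
$$g(t)=\Pr(\xi\eta>t),\qquad h(t)=pH\Big(\frac{t+d}s\Big),\qquad\ell=-\ln g,\qquad\lambda=-\ln h .$$
Then $\Pr(Y>t)\le g(t)\le\Pr(-Y>t)$. For $t>0$,
$$-g'(t)=\mathbb E[\xi^{-1}\phi(t/\xi)]\ge t\,g(t),$$
so $\ell'(t)\ge t$. Also $t^2/2\le\ell(t)\le Ct^2$ for $t\ge1$, because $\xi\le1$ and $\xi$ exceeds some positive constant with positive probability.

The derivative $\lambda'$ does not depend on $p$. It satisfies $\lambda'(t)\ge t/s^2$ and $\lambda'(t)\sim t/s^2$ as $t\to\infty$. Since $s>1$ and $\gamma<1$, we can fix $t_0\ge1+|r|$ such that
$$(\ell-\ell^\gamma-\lambda)'(t)\ge ct,\qquad\Pr(-Y>t)\le\frac1{2e}\qquad(t\ge t_0).\tag{8}$$
In particular $(\ell-\lambda)'(t)\ge ct$ for $t\ge t_0$. For small $p$, there is thus a unique $T>t_0$ with $g(T)=h(T)$.

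Let $L=\ln(1/p)$. We have $L\le\ell(T)\le CT^2$. Integrating $(\ell-\lambda)'$ over $[t_0,T]$ gives $c(T^2-t_0^2)\le L+C$. Hence $T^2$ is of order $L$, and
$$\omega:=w(g(T))\ge e^{-CL^\gamma}.$$
Because $\gamma<1$, it follows that $p^a=o(\omega)$ for every $a>0$.

**Step 2: the additional loss.** In the integral defining $\mathbb C_\beta(r-Y_p)$, put $t=z-r$. We have
$$\Pr(-Y_p>t)\le\Pr(-Y>t)+h(t).$$
By (F3), the range $t\le t_0$ contributes at most $Cp^\gamma$ to the increase.

For $t\ge t_0$, the weight $\beta z^{\beta-1}$ is at most one. By (F1), the integrand increases by at most
$$w(g+h)-w(g)\le\min\{h\,w(g)/g,\ w(h)\}.$$
On $[t_0,T]$, the first expression equals $e^{\ell-\ell^\gamma-\lambda}$. By (8), it increases to the value $\omega$ at $T$.

On $[T,\infty)$, one has $\lambda(t)\le Ct^2$. Therefore $(\lambda^\gamma)'\ge ct^{2\gamma-1}\ge1$ for small $p$, and $w(h(t))\le\omega e^{-(t-T)}$. Altogether,
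$$\mathbb C_\beta(r-Y_p)-\mathbb C_\beta(r-Y)\le(T+1)\omega+Cp^\gamma.\tag{9}$$

**Step 3: the additional gain.** For $t\in[T,T+d]$, one has $w(\Pr(Y>t))\le\omega$. The new controller contributes the probability
$$pH\Big(\frac{t-d}s\Big)\ge pH(T/s)\ge g(T)\,e^{dT/s^2}.$$
By the concavity of $t^\gamma$ and the bound $\ell(T)\le CT^2$, its weight is at least
$$\omega\exp\{\gamma\,\ell(T)^{\gamma-1}dT/s^2\}\ge\omega\exp\{cT^{2\gamma-1}\}.$$
With $z=t-r$, this interval has $dz^\alpha$-measure at least $c/T$. We discard the new contribution elsewhere and extract the factor $1-p$ by (F2). This gives
$$\mathbb C_\alpha(Y_p-r)\ge w(1-p)\Big[\mathbb C_\alpha(Y-r)+\frac{c\,\omega}T\big(e^{cT^{2\gamma-1}}-1\big)\Big].\tag{10}$$
Here $w(1-p)\ge1-Cp^\gamma$, and $\mathbb C_\alpha(Y-r)<\infty$ because $Y\le|\eta|$.

By (9) and (10), the increase of $V$ is at least
$$\omega\Big[\frac cT\big(e^{cT^{2\gamma-1}}-1\big)-C(T+1)\Big]-Cp^{\min\{\alpha,\beta,\gamma\}}.$$
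As $p\to0$, the bracket tends to infinity because $\gamma>1/2$, and the last term is $o(\omega)$. The increase is therefore positive for all small $p$. ∎

## Appendix C. Proof of Proposition 4

Take $\nu_0\le1/2$. The two tails of $Y$ are
$$\begin{aligned}G^+(z)&=\Pr(Y>z)=\Pr\big(\xi(\eta+\psi)>z-\nu+\psi\big),\\G^-(z)&=\Pr(-Y>z)=\Pr\big(\xi(\eta-\psi)>z+\nu-\psi\big).\end{aligned}\tag{11}$$
Recall that $W=w\circ H$.

**Step 1: bounded outcomes.** Let $0\le z\le5$. Conditionally on $\delta$, the tails are
$$H\Big(\frac{z\mp\nu\mp\psi\delta}{1+\delta}\Big).$$
These functions of $\delta$ are bounded, and have uniformly bounded first and second derivatives on $|\delta|\le1/2$. They therefore differ from their tangents at zero by at most $C\min\{\delta^2,|\delta|\}$.

Since $\mathbb E\delta=0$, we obtain $|G^\pm(z)-H(z)|\le C\nu$. For small $\nu_0$, fact (F3) gives
$$|w(G^\pm(z))-W(z)|\le C\nu\qquad(0\le z\le5).\tag{12}$$

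If $\gamma=1$, apply the same argument to
$$\delta\mapsto\mathbb E_\eta\big(\psi\delta+\nu+(1+\delta)\eta\big)_+^\alpha .$$
This function is smooth near zero and grows at most linearly, uniformly in $\psi$ and $\nu$. Its value at zero is $\chi_\alpha+O(\nu)$. This proves (ii).

**Step 2: a lower bound for the loss tail.** For $y\ge4$, put $t=y+\nu-\psi$ and $f(s)=H(t/s+\psi)$. The function $f$ is increasing. It is convex on $(0,2]$, since there
$$f''(s)=\phi\Big(\frac ts+\psi\Big)\frac t{s^3}\Big[\Big(\frac ts+\psi\Big)\frac ts-2\Big]>0 .$$
Moreover, $\mathbb E\min\{\xi,2\}\ge1-\nu$. Jensen's inequality gives
$$G^-(y)\ge f(1-\nu)=H\Big(\frac{y+\nu-\psi\nu}{1-\nu}\Big)\ge H\big((1+3\nu)y\big).\tag{13}$$
Hence
$$K(y):=w(G^-(y))-W\big((1+3\nu)y\big)\ge0\qquad(y\ge4).$$
A change of variables shows that
$$\int_0^\infty\big[W(y)-W((1+3\nu)y)\big]\,dy^\beta=\chi_\beta\big(1-(1+3\nu)^{-\beta}\big)\le3\chi_\beta\nu .$$
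Together with (12), this yields
$$0\le\int_4^\infty K(y)\,dy^\beta\le A^-+C\nu,\tag{14}$$
which proves (i).

**Step 3: comparison of the two tails.** From now on $\psi\ge0$. We use the Gaussian shift inequality (see [13]), in the following form. If an event determined by $(\xi,\eta)$ has probability $H(\zeta)$, then replacing $\eta$ by $\eta-2\psi$ leaves it with probability at least $H(\zeta+2\psi)$.

This is an instance of the Neyman–Pearson lemma. The likelihood ratio $e^{-2\psi\eta-2\psi^2}$ is nonincreasing in $\eta$, so the minimum is attained by the event $\{\eta>\zeta\}$.

Put $\zeta^\pm=H^{-1}\circ G^\pm$ and $y=z+2\psi-2\nu$. The thresholds in (11) for $G^+(z)$ and $G^-(y)$ then coincide, and hence
$$\zeta^+(z)\ge\zeta^-(y)-2\psi.\tag{15}$$

**Step 4: the role of $\gamma\le1/2$.** Let $\mu=-W'=\gamma\Lambda^{\gamma-1}\Lambda'e^{-\Lambda^\gamma}$. Using $\Lambda''=\Lambda'(\Lambda'-\zeta)$, we obtain
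$$(\ln\mu)'(\zeta)=\Lambda'-\zeta-(1-\gamma)\frac{\Lambda'}{\Lambda}-\gamma\Lambda^{\gamma-1}\Lambda'.$$
As $\zeta\to-\infty$, this is asymptotic to $\gamma|\zeta|$. As $\zeta\to+\infty$, it equals
$$-\gamma2^{1-\gamma}\zeta^{2\gamma-1}(1+o(1))+o(1).$$
For $\gamma\le1/2$, it is therefore bounded below on $\mathbb R$. Thus
$$\mu(\zeta-2\psi)\le(1+C\psi)\mu(\zeta)\qquad(\zeta\in\mathbb R).\tag{16}$$
If $\psi=0$, then (16) holds trivially for every $\gamma$.

**Step 5: integration.** Let $z\ge5$, so that $y\ge4$, and put $y'=(1+3\nu)y$. By (13), $\zeta^-(y)\le y'$. Also $y'-2\psi=z-2\nu+3\nu y\ge z$. Using (15) and (16),
$$\begin{aligned}w(G^+(z))-W(z)&\le W(\zeta^-(y)-2\psi)-W(y'-2\psi)\\&=\int_{\zeta^-(y)}^{y'}\mu(\zeta-2\psi)\,d\zeta\\&\le(1+C\psi)K(y).\end{aligned}$$
Since $\alpha\le\beta$ and $y\le(1+\psi)z$, the integration weights satisfy
$$\alpha z^{\alpha-1}\le\beta z^{\beta-1}\le(1+\psi)\beta y^{\beta-1}.$$
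Integrating over $z\ge5$, and using (12) on $[0,5]$, gives
$$A^+\le C\nu+(1+C\psi)\int_4^\infty K(y)\,dy^\beta .$$
Now (14) proves (iii). ∎
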